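# Pairwise Effective Resistance in Small Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective resistance $r(s,t)$ of a node pair in an undirected graph can be estimated to additive error $\epsilon$ without reading the whole graph. On graphs with a constant spectral gap, the Monte Carlo algorithm AMC of Yang and Tang takes $\tilde O(1/(\epsilon d)^2)$ time and constant memory, where $d$ is the smaller degree of $s$ and $t$. Its successors are faster, down to $\tilde O(\epsilon^{-2/3})$ time, but they store a large residual vector. We ask how much of this speedup requires memory.

We present SEER, which recomputes an approximate electrical potential from a short random seed instead of storing it. For a constant spectral gap and $S,d\le\epsilon^{-2/3}$, it takes $\tilde O(\epsilon^{-4/3}/(S+d))$ time and $O(S+\log^2(1/\epsilon))$ words. With polylogarithmic memory, the exponent of $1/\epsilon$ thus drops from $2$ to $4/3$. We prove that this tradeoff is optimal, up to polylogarithmic factors, among algorithms that use node names only to probe the graph and to test equality. In this model, a unit of endpoint degree is worth as much as a word of memory.

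## 1 Introduction

View each edge of an undirected graph $G$ as a unit resistor. The *effective resistance* (ER) $r(s,t)$ is the voltage needed to drive a unit current from node $s$ to node $t$. It serves as a dissimilarity measure in graph mining and as a sampling weight in spectral sparsification [SS11]. On massive graphs one usually wants a few ER values, each up to an additive error $\epsilon$. This is the *$\epsilon$-approximate pairwise effective resistance* (PER) query.

Local algorithms for this query rely on a spectral gap, which we take to be constant in this section. The first ones sample random walks [AKP19, PLYG21]. Yang and Tang [YT23] refined this approach into AMC, which takes $\tilde O(1/(\epsilon d)^2)$ time, where $d=\min\{d(s),d(t)\}$. Their second algorithm, GEER, first spreads probability mass from $s$ and $t$ deterministically and then samples walks against the stored vectors. Later bidirectional algorithms follow the same plan and reach $\tilde O(\min\{\epsilon^{-2/3},(\epsilon d)^{-2}\})$ time [CWW25, KWY26]. Cui, Wei and Yang [CWY26] proved that this bound is nearly optimal.

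AMC and GEER also differ in a respect that these bounds do not record. AMC needs a few counters, whereas GEER and its successors keep a vector whose size grows with the speedup. This matters when many queries share a machine, since each query needs its own vector. If the vector is capped at $S$ entries, the usual analysis gives $\tilde O(1/(\epsilon(S+d))^2)$ walks, so with polylogarithmic memory the gain over AMC disappears. Is that loss necessary?

**Table 1.** Algorithms for $\epsilon$-approximate PER queries, for a constant spectral gap and $S,d\le\epsilon^{-2/3}$.

| Algorithm | Time | Memory (words) |
|---|---|---|
| AMC [YT23] | $\tilde O(\epsilon^{-2}/d^2)$ | $O(1)$ |
| Bidirectional [CWW25, KWY26, CWY26] | $\tilde O(\epsilon^{-2/3})$ | $\tilde O(\epsilon^{-2/3})$ |
| Bidirectional, capped at $S$ entries | $\tilde O(\epsilon^{-2}/(S+d)^2)$ | $\tilde O(S)$ |
| SEER (Theorem 3.5) | $\tilde O(\epsilon^{-4/3}/(S+d))$ | $O(S+\log^2(1/\epsilon))$ |
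| Lower bound, name-oblivious (Theorem 4.1) | $\tilde\Omega(\epsilon^{-4/3}/(S+d))$ | $S$ |

**Contributions.** We show that part of the loss can be avoided, and that the rest cannot be avoided by *name-oblivious* algorithms. These use node names only to probe the graph and to test equality (Section 2.2). AMC, GEER and push-based methods can all be implemented in this way. For a constant gap, $d\le1/\epsilon$, and $S$ at least a constant times $\log^2(1/\epsilon)$, the optimal cost of a name-oblivious algorithm with $S$ words is

$$\min\left\{\frac{\epsilon^{-4/3}}{S+d}+\epsilon^{-2/3},\ \frac1{(\epsilon d)^2}\right\},\tag{1}$$

up to polylogarithmic factors and an additive constant. The terms $\epsilon^{-2/3}$ and $(\epsilon d)^{-2}$ are known [CWY26]. To our knowledge, the term $\epsilon^{-4/3}/(S+d)$ is new as both an upper and a lower bound. In summary:

- We propose SEER. For $d\le\epsilon^{-2/3}$ it improves on AMC by a factor of about $\epsilon^{-2/3}/d$ with polylogarithmic memory. It needs no bound on the degrees of other nodes, and it works for any known gap at a cost polynomial in the inverse gap.
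- We prove a matching lower bound for name-oblivious algorithms. It limits only the number of node names held at once, and leaves other memory and computation unrestricted.
- Consequently, when $d\le\epsilon^{-2/3}$, a name-oblivious algorithm that runs in $\tilde O(\epsilon^{-2/3})$ time needs $S+d=\tilde\Omega(\epsilon^{-2/3})$.

Our results are theoretical, and we report no experiments. Section 2 fixes the notation and the model. Section 3 presents SEER and Section 4 the lower bound. Section 5 reviews related work and Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notations

The graph $G=(V,E)$ is simple, connected and non-bipartite, with $n$ nodes and $m$ edges. Node $v$ has degree $d(v)$, and $\mathbf e_v$ is its indicator vector. The volume of a node set is the sum of its degrees. The transition matrix $\mathbf P$ replaces each entry of a vector by the average over its neighbors. Its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_n$. As in [YT23], the algorithm is given $\lambda=\max\{|\lambda_2|,|\lambda_n|\}$, or an upper bound on it that is less than $1$.

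We use the degree-weighted quantities

$$\langle f,g\rangle=\sum_v d(v)f(v)g(v),\qquad \|f\|_1=\sum_v d(v)|f(v)|,\qquad \|f\|_2^2=\langle f,f\rangle .$$

Note that $\|f\|_\infty\le\|f\|_2$. The matrix $\mathbf P$ is self-adjoint and does not increase $\|\cdot\|_1$. If $\langle f,\mathbf 1\rangle=0$, then $\|\mathbf Pf\|_2\le\lambda\|f\|_2$, and we write $\mathbf Zf=\sum_{i\ge0}\mathbf P^if$. The notations $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $1/\epsilon$ and $1/(1-\lambda)$.

### 2.2 Problem Definition

Let $\mathbf L$ be the Laplacian of $G$. For $s\ne t$, put $h_0=\mathbf e_s/d(s)-\mathbf e_t/d(t)$. Then [PLYG21]

$$r(s,t)=(\mathbf e_s-\mathbf e_t)^\top\mathbf L^\dagger(\mathbf e_s-\mathbf e_t)=\langle h_0,\mathbf Zh_0\rangle .$$

**Definition 2.1 ($\epsilon$-approximate PER query).** Given $s\ne t$ and $\epsilon\in(0,1/2]$, return a value within $\epsilon$ of $r(s,t)$ with probability at least $2/3$.

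The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$.

The graph is read-only. A *probe* returns the degree of a node or its $i$-th neighbor, and we call $i$ a *port*. Memory means working memory. A word holds a node name, a real number, or $O(\log(n/(\epsilon(1-\lambda))))$ bits. Probes, arithmetic, and drawing a uniform integer take unit time.

**Definition 2.2 (Name-oblivious algorithm).** A name-oblivious algorithm with $S$ registers holds the names of $s$, $t$, and at most $S$ other nodes at a time. It may copy a name, test two names for equality, or probe a node it holds. It has no other access to names. The rest of its memory is unrestricted.

This is a version of the jumping automaton of Cook and Rackoff [CR80]. A search tree or hash table keyed by names is allowed if it serves only as a dictionary and is scanned in insertion order. Replacing its lookups by equality tests changes neither the probes nor the output.

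### 2.3 Main Competitors

AMC truncates the series $\mathbf Zh_0$ and estimates its entries at $s$ and $t$ by summing $h_0$ along random walks. Each summand has size at most $1/d$, which gives $\tilde O(1/(\epsilon d)^2)$ walks for a constant gap.

GEER and the bidirectional methods first replace $h_0$ by a flatter vector, which they store. With $O(S)$ entries, its height can be reduced to $O(1/\max\{S,d\})$ (Lemma 3.1 below). Sampling against it gives the third row of Table 1.

For a general gap, [CWY26] determines the probe complexity without a memory limit as $\tilde\Theta(\min\{m,\ \kappa\epsilon^{-2/3},\ \kappa^3(\epsilon d)^{-2}\})$, where $\kappa$ is the inverse of a given lower bound on $1-\lambda_2$.

## 3 A Recomputation Approach

This section presents SEER (Space-Efficient Estimation of Resistance). Fix an integer $S\ge1$, put $B=\max\{S,d\}$, and assume $B\le\epsilon^{-2/3}$. Let $\ell$ be the least positive integer with $\ell\lambda^\ell/(1-\lambda)\le\epsilon/60$, so that $\ell=O\big(\frac1{1-\lambda}\log\frac1{\epsilon(1-\lambda)}\big)$. Set

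$$\theta=(\ell\epsilon^2)^{1/3},\qquad \zeta=\frac{\sqrt\theta}{2\ell},\qquad \psi=\frac{3\ell}{B}.\tag{2}$$

### 3.1 High-level Idea

We first spend the available memory on a deterministic push, in the manner of [ACL06, LP09].

**Lemma 3.1.** Suppose $2m>S$. In $\tilde O(\ell S)$ time and $O(S)$ words, one can compute vectors $h$ and $z$ with $O(S)$ nonzero entries such that

$$\langle h,\mathbf 1\rangle=0,\qquad \|h\|_1\le2,\qquad \|h\|_\infty\le 3/B,\qquad r(s,t)=\langle h_0+h,z\rangle+\langle h,\mathbf Zh\rangle .$$

It remains to estimate $\langle h,\mathbf Zh\rangle$. Since $(\mathbf I-\mathbf P)\mathbf Zh=h$, every vector $y$ satisfies

$$\langle h,\mathbf Zh\rangle=\langle h,y\rangle+\langle h-(\mathbf I-\mathbf P)y,\ \mathbf Zh\rangle .\tag{3}$$

If $y$ is close to the potential $\mathbf Zh$, the last term has small coefficients and is cheap to sample. The vector $y$ need not be stored, and it need not be unbiased. It only has to take the same value each time we read the same entry.

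We therefore define $y$ through random walks driven by a fixed seed, and keep it only on the *heavy* nodes, where the potential may exceed about $\theta$. Ignore powers of $\ell$ for the moment. There are about $1/\theta$ heavy nodes, and recomputing one entry costs $1/(B\theta)$ steps. The last term of (3) then needs $\theta/(B\epsilon^2)$ fresh walks. The two costs balance at $\theta\approx\epsilon^{2/3}$.

The remaining obstacle is to visit every heavy node exactly once without marking it. We do so by reverse search [AF96] in a forest defined by the seed.

### 3.2 Algorithm

#### 3.2.1 An implicit potential

Define

$$x=\sum_{j<\ell}\mathbf P^jh,\qquad \varphi_i=\sum_{j<i}\mathbf P^j|h|\quad(1\le i\le\ell),\qquad \varphi=\varphi_\ell .$$

Then $|x|\le\varphi\le\psi$ and $\|\varphi\|_1\le2\ell$. For a random walk $v=w_0,\dots,w_{\ell-1}$, the sum $X=\sum_jh(w_j)$ satisfies

$$\mathbb E[X]=x(v),\qquad \mathbb E[X^2]\le\psi\varphi(v).\tag{4}$$

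This is the estimator of [YT23], started at an arbitrary node.

The set $\{v:\varphi(v)\ge\theta\}$ has volume at most $2\ell/\theta$. Let $U$ consist of this set, its neighbors, and the support of $h$. Then $|U|=O(\ell/\theta)$. The set $U$ does not depend on the seed and is used only in the analysis.

**Lemma 3.2.** A random seed of $O(\ell\log(\ell/\epsilon))$ words defines vectors $\hat x$ and $\hat\varphi_1,\dots,\hat\varphi_\ell\ge0$ with the following properties. Their entries at a node can all be computed in $\tilde O(\ell^4/(B\theta))$ time and $O(\ell\log(\ell/\epsilon))$ additional words. With probability at least $9/10$, for all $v\in U$ and $i\le\ell$,

$$|\hat x(v)-x(v)|\le\zeta\sqrt{\varphi(v)},\qquad \big|\sqrt{\hat\varphi_i(v)}-\sqrt{\varphi_i(v)}\big|\le\zeta .\tag{5}$$

We call this computation an *evaluation* of the node, and write $\mathcal E$ for the event (5).

#### 3.2.2 Enumerating the heavy nodes

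The *rank* of $v$ is the least $i\le\ell$ with $\sqrt{\hat\varphi_i(v)}\ge(1+i/\ell)\sqrt\theta$, and is infinite if there is none. Let $H$ be the set of nodes of $U$ with finite rank. Put

$$y=\hat x\cdot\mathbf 1_H,\qquad \beta(v)=\sqrt{\hat\varphi_\ell(v)}+\zeta .$$

On $\mathcal E$, we have $\sqrt\varphi\le\beta$ on $U$, and

$$\varphi\ge\theta\ \text{ and }\ \beta\le2\sqrt\varphi\ \text{ on }H,\qquad \beta\le3\sqrt\theta\ \text{ on }U\setminus H.\tag{6}$$

In particular, $H$ has volume at most $2\ell/\theta$, and all its neighbors lie in $U$.

The thresholds rise with $i$ so that estimation errors cannot create a dead end. Every node of $H$ outside the support of $h$ has a neighbor of smaller rank. A second seed selects one such neighbor as its parent.

**Lemma 3.3.** On $\mathcal E$, the nodes of $H$ can be listed, each exactly once, with $O(\ell)$ additional words and $\tilde O(\ell/\theta)$ evaluations in expectation over the second seed. Only nodes of $U$ are evaluated.

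#### 3.2.3 Sampling the correction

Put $\alpha=2000\,\psi\ell\sqrt\theta/\epsilon^2$. The routine $\mathrm{Sample}(c,u)$ returns $0$ if $c=0$. Otherwise it runs $\lceil\alpha|c|\beta(u)\rceil$ walks from $u$ with fresh randomness, and returns $c$ times their average value of $X$.

> **Algorithm 1: SEER**
>
> **Input:** $G$, nodes $s,t$, and $\epsilon,\lambda,S$.
>
> 1. Run a breadth-first search with $O(S)$ probes. If it shows that $2m\le S$, return $\sum_{j<\ell}\langle h_0,\mathbf P^jh_0\rangle$.
> 2. Compute $h,z$ by Lemma 3.1 and set $r'\leftarrow\langle h_0+h,z\rangle$.
> 3. Draw the two seeds.
> 4. For each $v\in H$, listed by Lemma 3.3:
>    - (a) compute $c_v=d(v)h(v)-d(v)y(v)+\sum_{u\sim v}y(u)$;
>    - (b) add $d(v)h(v)y(v)+\mathrm{Sample}(c_v,v)$ to $r'$;
>    - (c) for each neighbor $u\notin H$ of $v$, add $\mathrm{Sample}(y(v),u)$ to $r'$.
> 5. For each $u\notin H$ with $h(u)\ne0$, add $\mathrm{Sample}(d(u)h(u),u)$ to $r'$.
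> 6. Return $r'$.

Every use of $y$ or $\beta$, and every test of membership in $H$, is a new evaluation. A run that exceeds a sufficiently large constant multiple of the time bound below is stopped and returns $0$.

### 3.3 Analysis

Let $\mathcal T$ be the list of arguments $(c,u)$ passed to Sample. The following weight controls both the variance and the number of fresh walks.

**Lemma 3.4.** On $\mathcal E$, we have $\|y\|_1\le4\ell$ and

$$W:=\sum_{(c,u)\in\mathcal T}|c|\,\beta(u)\le50\,\ell\sqrt\theta .$$

**Theorem 3.5.** Suppose $\max\{S,d\}\le\epsilon^{-2/3}$. Then SEER answers the $\epsilon$-approximate PER query in

$$\tilde O\!\left(\frac{\ell^{13/3}\,\epsilon^{-4/3}}{S+d}\right)$$

time and $O(S+\ell\log(\ell/\epsilon))$ words. It is name-oblivious.

**Remark.** The bound depends on $S$ and $d$ only through the height of $h$, which explains why they are interchangeable. We do not claim that the power of $\ell$ is optimal. When the gap is very small, AMC can be faster.

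## 4 The Lower Bound

**Theorem 4.1.** For every $\lambda_0\in(0,1)$ there are $c,\epsilon_0>0$ such that the following holds for all $\epsilon<\epsilon_0$ and all integers $S,d\ge1$. Suppose a name-oblivious algorithm with $S$ registers makes at most $T$ probes, and answers the $\epsilon$-approximate PER query on all graphs with $\lambda\le\lambda_0$ and $d(s)=d(t)=d$. Then

$$(T+1)(S+d)\ \ge\ \frac{c\,\min\{\epsilon^{-4/3},\ \epsilon^{-2}/d\}}{\log^9(1/\epsilon)} .$$

**Corollary 4.2.** Fix $\lambda_0\in(0,1)$. Let $\epsilon$ be small enough, $d\le1/\epsilon$, and $S\ge C_0\log^2(1/\epsilon)$ for a suitable $C_0=C_0(\lambda_0)$. Consider graphs with $\lambda\le\lambda_0$ and $\min\{d(s),d(t)\}=d$. The optimal worst-case number of probes of a name-oblivious algorithm with $S$ words is (1), up to polylogarithmic factors and an additive constant. The upper bound also holds for running time.

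### 4.1 Overview

We hide a random matching between $N$ nodes near $s$ and $N$ nodes near $t$, and make each matched pair an edge with probability about $1/2$. Each such edge lowers $r(s,t)$ by about $N^{-2}$. An estimate of $r(s,t)$ therefore requires inspecting about $(\epsilon N)^{-2}$ of the pairs.

All neighborhoods look alike, so a pair can be inspected only by reaching the same node along two routes. A probe offers $O(S+d)$ chances to notice this, and each succeeds with probability about $1/N$. This gives $T(S+d)\gtrsim\epsilon^{-2}/N$, and we can take $N\approx\max\{d,\epsilon^{-2/3}\}$. The main difficulty is that a route may cross many hidden edges, some of them repeatedly, before anything is noticed.

### 4.2 The Hard Instances

Put $\Lambda=\ln(1/\epsilon)$. We may assume $S,T\le\epsilon^{-2}$ and $d\le1/(\epsilon\Lambda^4)$, since otherwise Theorem 4.1 is immediate.

We use the following result [LPS88]. Let $p,q\equiv1\pmod4$ be primes, with $q>p^8$ and $p$ a square modulo $q$. Then $\Gamma=\mathrm{PSL}_2(\mathbb F_q)$ has a simple $(p+1)$-regular Cayley graph of girth at least $2\log_pq$, in which every adjacency eigenvalue but the largest has absolute value at most $2\sqrt p$.

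Choose $p\in[2\Lambda,4\Lambda]$ and put $\Delta=p+1$. Choose a prime $q\equiv1\pmod{4p}$ in $[\epsilon^{-C},2\epsilon^{-C}]$, where $C$ is a large absolute constant. For small $\epsilon$, both primes exist by the Siegel–Walfisz theorem, and $p$ is a square modulo $q$ by quadratic reciprocity.

Let $R_0\ge1$ be the least integer for which $N=d\Delta(\Delta-1)^{R_0-1}$ is at least $\epsilon^{-2/3}$. Then

$$R_0\le\Delta,\qquad \epsilon^{-2/3}\le N\le\Delta\max\{d,\epsilon^{-2/3}\}.\tag{7}$$

Put $R_1=\lceil4\log_\Delta(1/\epsilon)\rceil$ and $R=R_0+R_1$, so that $\Delta^R=\epsilon^{-O(1)}$. For large $C$, the girth exceeds $10R$, and we can greedily fix $2d$ *roots* at pairwise Cayley distance more than $10R$.

Add two new nodes $s,t$. Join $s$ to $d$ of the roots and $t$ to the others. Let $A_s$ and $A_t$ be the sets of nodes at Cayley distance exactly $R_0$ from the respective roots. Each set has $N$ nodes, which we call *slots*. The random part of the graph is drawn in three steps.

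1. Let $M=(e_1,\dots,e_k)$ be a uniformly random sequence of $k=\lfloor N/8\rfloor$ disjoint pairs, each with one slot in $A_s$ and one in $A_t$.
2. Draw independent bits $\xi_1,\dots,\xi_k$ with a common mean. Call $e_i$ *active* if $\xi_i=1$, and let $M_\xi$ be the set of active pairs.
3. Let $\sigma$ be uniform among the perfect matchings of $\Gamma$ that contain $M_\xi$ and no Cayley edge. Such matchings exist by Dirac's theorem.

The graph $G$ consists of the Cayley edges, the edges of $\sigma$, and the two stars. At $v\in\Gamma$, port $j\le\Delta$ multiplies $v$ on the right by the $j$-th generator, and port $\Delta+1$ leads to $\sigma(v)$. At a root, port $\Delta+2$ leads to $s$ or $t$. The ports of $s$ and $t$ have a fixed order.

### 4.3 Analysis

**Lemma 4.3.** Every such graph has $\lambda\le4/\sqrt\Delta$. Moreover, there are a number $\mu\ge1/(3\Delta N)$ and a function $\tilde r(M,\xi)$ such that:

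- (a) changing one bit of $\xi$ from $0$ to $1$ decreases $\tilde r$ by an amount in $[\mu^2,3\mu^2]$;
- (b) for every $M$ and $\xi$, we have $|r(s,t)-\tilde r(M,\xi)|\le\epsilon$ with probability at least $0.99$ over $\sigma$.

A *route* is a sequence $w=(g_0,\dots,g_j)$ of elements of $\Gamma$ with $g_1,\dots,g_{j-1}\ne1$. To follow it in a matching, start at the node $1$, multiply by $g_0$, cross the matching, multiply by $g_1$, and so on. The route *closes* in the matching if all $j$ crossings are possible and it ends at $1$.

**Lemma 4.4.** Fix the random bits of the algorithm. It can be simulated by a decision tree that asks at most $Q=T(S+2d)$ questions of the form "does $w$ close in $\sigma$?". For every $M$ and $\xi$, with probability at least $0.99$ over $\sigma$, its run coincides with the *ideal run*, which answers yes exactly when $w$ closes in $M_\xi$.

Say that the ideal run *reads* $\xi_i$ if it asks about a route that closes in the full matching $M$ and crosses $e_i$. A route closes in $M_\xi$ exactly when it closes in $M$ and all the pairs it crosses are active. So, given $M$, the ideal run is a decision tree on the bits it reads.

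**Lemma 4.5.** The expected number of distinct bits read is at most $O(Q\Lambda^4/N)+1/8$.

Theorem 4.1 follows by comparing this bound with the number of bits needed to detect a small change in their mean.

## 5 Additional Related Work

**Effective resistance.** Yang et al. [YLLW25] study local estimation with relative error on expanders. Cai, Chen and Peng [CCP23] show that without expansion, even adjacent pairs need $\Omega(n)$ probes. The bidirectional method comes from PageRank estimation [LBG15]. None of these results restricts memory. Identity (3) is the familiar correction of a functional by a residual; see, for example, [PG00].

**Small-space computation.** Laplacian systems can be solved in nearly logarithmic space [MRSV17], but these solvers are not local. Our seeded estimates use limited independence and medians of means, as in [AMS99]. Garg, He and Papakonstantinou [GHP26] prove query–memory tradeoffs for correlation clustering in a random-query model.

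**Restricted models.** Tradeoffs for graph traversal have long been studied on automata with pebbles [CR80, BBRRT96]. Our hard instances resemble element distinctness, which has a nearly quadratic time–space product for comparison algorithms [Yao94]. Algorithms that steer their search by hashed values do better on that problem [BCM13], and Theorem 4.1 does not cover algorithms of this kind. The counting of free and forced steps in Lemma 4.5 is in the style of Broder and Shamir [BS87].

## 6 Conclusion

Part of the speedup of bidirectional ER estimation survives without a stored vector. For a constant spectral gap, SEER lowers the Monte Carlo exponent from $2$ to $4/3$ with polylogarithmic memory. Together with AMC, it attains the optimal tradeoff among error, degree and memory for name-oblivious algorithms, up to polylogarithmic factors. Two questions remain open: the optimal dependence on the gap in small memory, and whether hashing node names can beat the exponent $4/3$ on all graphs with a constant gap.

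## A Proofs

### A.1 Proof of Lemma 3.1

For each $u\in\{s,t\}$, start from $f_0=\mathbf e_u/d(u)$ and repeat $\ell$ times

$$o_i=\max\{f_i-1/B,\ 0\},\qquad f_{i+1}=f_i-o_i+\mathbf Po_i .$$

Each $f_i$ is nonnegative with $\|f_i\|_1=1$, and $f_0=f_\ell+(\mathbf I-\mathbf P)\sum_{i<\ell}o_i$.

If $d\ge S$, then $f_0\le1/B$ and nothing moves. Otherwise $B=S$. An entry that reaches $1/S$ never falls below it, so the nodes that ever overflow have volume at most $S$. This gives the bounds on time, memory and support.

Since $f_{i+1}\le1/S+\mathbf Po_i$, we have $o_{i+1}\le\mathbf Po_i$. Hence

$$o_\ell\le\mathbf P^\ell f_0\le\frac1{2m}+\lambda^\ell\le\frac2S ,$$

where we used $\|f_0\|_2\le1$ and $\lambda^\ell\le\epsilon\le1/S$. Thus $f_\ell\le3/B$ in both cases.

Let $h$ be the vector $f_\ell$ for $s$ minus the one for $t$, and let $z$ be the corresponding difference of the sums $\sum_{i<\ell}o_i$. The three stated properties of $h$ follow. Also $h_0=h+(\mathbf I-\mathbf P)z$, so $\mathbf Zh_0-\mathbf Zh-z$ is a constant vector. Therefore

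$$\langle h_0,\mathbf Zh_0\rangle=\langle h_0,z\rangle+\langle\mathbf Zh_0,h\rangle=\langle h_0+h,z\rangle+\langle h,\mathbf Zh\rangle .\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2

We use pairwise independent functions from $\omega$-bit integers to $\omega$-bit integers. They can be stored in $O(1)$ words and evaluated in constant time [Die96]. Take $\omega=\Theta(\log(n\ell/\epsilon))$ with a large constant.

A *group* consists of independent functions $\pi_1,\dots,\pi_{\ell-1}$ of this kind. It defines $\eta=\lceil32\psi/\zeta^2\rceil$ walks from every node. In step $j$, walk number $a$ leaves its current node $u$ through port $1+(\pi_j(a)\bmod d(u))$.

The walks of a group from a fixed node $v$ are pairwise independent. Each path has its true probability up to a factor $1\pm\rho$, where $\rho=2\ell n2^{-\omega}\le\min\{1,\zeta/(2\sqrt\psi)\}$. Hence $X$ has second moment at most $2\psi\varphi(v)$, and bias at most $\rho\varphi(v)\le\frac12\zeta\sqrt{\varphi(v)}$.

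By Chebyshev's inequality, the group average of $X$ is within $\zeta\sqrt{\varphi(v)}$ of $x(v)$ with probability at least $3/4$. In the same way, the group average of $\sum_{j<i}|h(w_j)|$ is within $\zeta\sqrt{\varphi_i(v)}$ of $\varphi_i(v)$ with probability at least $3/4$. When the relevant $\varphi_i(v)$ is zero, the average is exact.

Define $\hat x(v)$ and $\hat\varphi_i(v)$ as the medians over $K=O(\log(\ell/\epsilon))$ independent groups. By Hoeffding's inequality and a union bound over $(\ell+1)|U|$ estimates, all these error bounds hold with probability at least $9/10$. This step needs no independence between nodes. The second inequality in (5) follows because $|a-b|\le\zeta\sqrt b$ implies $|\sqrt a-\sqrt b|\le\zeta$.

The seed and the group averages take $O(\ell K)$ words. Since $B\theta\le\ell^{1/3}$, we have $\eta=O(\ell^3/(B\theta))$. An evaluation takes $K\eta\ell$ steps, each with one lookup of $h$. $\blacksquare$

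### A.3 Proof of Lemma 3.3

Let $v\in H$ have rank $i$ and $h(v)=0$. By (5), $\varphi_i(v)>0$, so $i\ge2$ and $\varphi_i(v)=(\mathbf P\varphi_{i-1})(v)$. Some neighbor $u\in U$ therefore has $\varphi_{i-1}(u)\ge\varphi_i(v)$. Applying (5) at both nodes gives

$$\sqrt{\hat\varphi_{i-1}(u)}\ \ge\ \sqrt{\hat\varphi_i(v)}-2\zeta\ \ge\ \Big(1+\frac{i-1}\ell\Big)\sqrt\theta .$$

So $u$ has smaller rank than $v$.

The second seed is one more pairwise independent function $\pi$. To find the parent of $v$, try the ports $1+(\pi(j)\bmod d(v))$ for $j=1,\dots,d(v)$, and then all ports in order. The parent is the first neighbor found with smaller rank. This defines a forest on $H$ of depth less than $\ell$, whose roots are the nodes of $H$ with $h\ne0$.

Scan the stored support of $h$ to find the roots, and search each tree depth first. At a node $u$, evaluate each neighbor $v$. If $h(v)=0$ and $v$ has finite rank larger than that of $u$, compute the parent of $v$, and descend if it equals $u$. The stack holds a node, its rank and a port at each level. Every node of $H$ is visited once, and every evaluated node lies in $U$.

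Suppose $v$ has $b\ge1$ neighbors of smaller rank. Its parent is then computed $b$ times. Each seeded trial succeeds with the same probability $\chi\ge b/(2d(v))$. By Chebyshev's inequality, the first $j$ trials all fail with probability at most $1/(j\chi)$. One parent computation thus takes at most

$$1+\sum_{j=1}^{d(v)}\frac1{j\chi}+\frac{d(v)}{d(v)\chi}=O\!\left(\frac{d(v)\log(2d(v))}{b}\right)$$

evaluations in expectation. Multiply by $b$ and sum over $H$, whose volume is at most $2\ell/\theta$. The scan of the roots adds $O(S)=O(\ell/\theta)$ evaluations. $\blacksquare$

### A.4 Proof of Lemma 3.4

On $H$ we have $|y|\le\varphi+\zeta\sqrt\varphi\le2\varphi$, so $\|y\|_1\le4\ell$. By (6), the calls in steps 4(c) and 5 contribute at most $3\sqrt\theta(\|y\|_1+\|h\|_1)\le18\ell\sqrt\theta$ to $W$.

For step 4(b), note that $|x-y|\le3\sqrt{\theta\varphi}$ on $U$. On $H$ this follows from (5). Off $H$ it follows from $|x|\le\varphi$ and $\sqrt\varphi\le3\sqrt\theta$. Since $(\mathbf I-\mathbf P)x=h-\mathbf P^\ell h$,

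$$h-(\mathbf I-\mathbf P)y=\mathbf P^\ell h+(\mathbf I-\mathbf P)(x-y).$$

Also $\|h\|_2^2\le\|h\|_\infty\|h\|_1\le6$, so $\|\mathbf P^\ell h\|_\infty\le3\lambda^\ell\le\theta$. For $v\in H$, using $\theta\le\sqrt{\theta\varphi(v)}$, we obtain

$$|c_v|\le4d(v)\sqrt{\theta\varphi(v)}+3\sum_{u\sim v}\sqrt{\theta\varphi(u)} .$$

Multiply by $\beta(v)\le2\sqrt{\varphi(v)}$ and sum over $H$. Since $2\sqrt{\varphi(u)\varphi(v)}\le\varphi(u)+\varphi(v)$, the result is at most $14\sqrt\theta\,\|\varphi\|_1\le28\ell\sqrt\theta$. Hence $W\le46\ell\sqrt\theta$. $\blacksquare$

### A.5 Proof of Theorem 3.5

If step 1 returns, its error is at most $2\lambda^\ell/(1-\lambda)\le\epsilon$, and it takes $\tilde O(\ell S)$ time. Otherwise, condition on $\mathcal E$ and on both seeds, and ignore the time limit for now.

*Correctness.* Grouping the calls by their second argument gives

$$\sum_{(c,u)\in\mathcal T}c\,x(u)=\langle h-(\mathbf I-\mathbf P)y,\ x\rangle .$$

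By Lemma 3.1, (3) and (4), the bias of $r'$ is therefore at most

$$\|h-(\mathbf I-\mathbf P)y\|_1\,\|\mathbf Zh-x\|_\infty\le(2+8\ell)\frac{3\lambda^\ell}{1-\lambda}\le\frac\epsilon2 .$$

The calls are independent. By (4) and $\varphi\le\beta^2$, the call on $(c,u)$ has variance at most $\psi|c|\beta(u)/\alpha$. The total variance is at most $\psi W/\alpha\le\epsilon^2/40$. So the error exceeds $\epsilon$ with probability at most $1/10$.

*Complexity.* There are $O(\ell/\theta)$ calls, and they run at most $\alpha W+O(\ell/\theta)$ walks. By Lemmas 3.2–3.4, the expected time given $\mathcal E$ is

$$\tilde O\!\left(\ell S+\frac\ell\theta\cdot\frac{\ell^4}{B\theta}+\frac{\ell^4\theta}{B\epsilon^2}\right)=\tilde O\!\left(\frac{\ell^{13/3}\epsilon^{-4/3}}{B}\right),$$

using (2) and $SB\le\epsilon^{-4/3}$. Stopping at ten times this bound adds at most $1/10$ to the failure probability. The total failure probability is at most $3/10$.

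Ranks increase along the search stack for every seed, so the memory bound always holds. Names are used only for probes, dictionary lookups, and the test of a parent. $\blacksquare$

### A.6 Proof of Lemma 4.3

We first record a switching bound, which is used again in A.7. Suppose at most $|\Gamma|/10$ edges of $\sigma$, including $M_\xi$, have been exposed. For any two nodes $u,v$ that they do not cover,

$$\mathbb P[\sigma(v)=u\mid\text{exposed edges}]\le2/|\Gamma| .\tag{8}$$

To see this, take a matching that contains $\{v,u\}$. It has at least $0.8|\Gamma|-2-2\Delta\ge|\Gamma|/2$ other oriented unexposed edges $(a,b)$ for which neither $\{v,a\}$ nor $\{u,b\}$ is a Cayley edge. Switching to these two pairs gives an admissible matching, from which the original matching and $(a,b)$ can be recovered. This proves (8).

*The gap.* The Cayley adjacency matrix is a positive semidefinite matrix of rank one plus a matrix of norm at most $2\sqrt p$. So the symmetrically normalized adjacency matrix of $G$ is a positive semidefinite matrix of rank one plus a matrix of norm at most

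$$\frac{2\sqrt p+1}{\Delta+1}+\frac1{\sqrt{\Delta+2}}\le\frac4{\sqrt\Delta}.$$

The last summand comes from the stars. Weyl's inequality gives $\lambda\le4/\sqrt\Delta$.

*Part (a).* The *core* consists of $s,t$ and the Cayley balls of radius $R_0$ around the roots. Its edges are the stars, the edges of these balls, and the active pairs. Call every other edge at a core node an *exit*. A slot has $\Delta$ exits if it is in no active pair, and $\Delta-1$ otherwise.

Replace each exit by a conductance $1-1/\Delta$ to ground. This models an edge into an infinite $\Delta$-ary tree, along which the potential falls by a factor $\Delta$ per level. Let $\mathbf L_\xi$ be the resulting grounded Laplacian, and put

$$\mathbf b=\mathbf e_s-\mathbf e_t,\qquad x_\xi=\mathbf L_\xi^{-1}\mathbf b,\qquad \tilde r(M,\xi)=\mathbf b^\top x_\xi .$$

When $\xi=0$, each root is in effect the center of a $(\Delta+1)$-regular tree and carries a current of size $1/d$. Hence $\tilde r(M,0)\le3$, and $x_0$ equals $\mu$ on $A_s$ and $-\mu$ on $A_t$, where

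$$\mu=\frac1{d(\Delta^2-1)\Delta^{R_0-1}},\qquad \mu N\ge\frac1\Delta\Big(1-\frac1\Delta\Big)^{R_0-1}\ge\frac1{3\Delta}.$$

Activating $e_i=\{a,b\}$ adds one edge and removes two exits. It thus adds to the Laplacian the matrix

$$\mathbf Y_i=\tfrac1\Delta(\mathbf e_a\mathbf e_a^\top+\mathbf e_b\mathbf e_b^\top)-\mathbf e_a\mathbf e_b^\top-\mathbf e_b\mathbf e_a^\top .$$

The matrix $\mathbf L_0^{-1}$ is entrywise nonnegative. Inject a unit current at every slot of the network with $\xi=0$. By symmetry, all slots have the same potential. Each has conductance $\Delta-1$ to ground, so this potential is at most $1/(\Delta-1)$. In other words, the submatrix of $\mathbf L_0^{-1}$ on the slots has row sums at most $1/(\Delta-1)$.

Now $x_\xi=x_0-\mathbf L_0^{-1}\sum_i\xi_i\mathbf Y_ix_\xi$. Taking maxima over the slots, for $\Delta\ge12$,

$$\max|x_\xi-x_0|\le\frac{1+1/\Delta}{\Delta-1}\max|x_\xi|\le\frac1{10}\max|x_\xi| .$$

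So $|x_\xi-x_0|\le\mu/9$ on the slots. If $\xi'$ is obtained from $\xi$ by activating $e_i$, then

$$\tilde r(M,\xi)-\tilde r(M,\xi')=x_\xi^\top\mathbf Y_ix_{\xi'}\in\Big[2\big(\tfrac89\big)^2\mu^2,\ \big(2+\tfrac2\Delta\big)\big(\tfrac{10}9\big)^2\mu^2\Big]\subseteq[\mu^2,3\mu^2].$$

*Part (b).* Explore all non-backtracking walks of length at most $R_1+1$ that begin with an exit, exposing $\sigma$ as needed. This exposes $\epsilon^{-O(1)}$ edges, with an exponent independent of $C$. By (8), with probability at least $0.99$, each newly exposed partner is at Cayley distance more than $10R$ from all roots and all earlier partners. By the girth bound, the walks then end at distinct nodes outside the core.

On this event, extend $x_\xi$ to a vector $\tilde x$ on $G$. A walk of length $j\le R_1$ from the core node $v$ gives its endpoint the value $\Delta^{-j}x_\xi(v)$. All remaining entries are zero.

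The vector $\mathbf b-\mathbf L\tilde x$ vanishes except at depths $R_1$ and $R_1+1$. Below an exit at $v$, there are at most $2\Delta^{R_1}$ such entries, each of size $\Delta^{-R_1}|x_\xi(v)|$. The energy lost through the exits is at most $\tilde r(M,\xi)\le3$. So, in the Euclidean norm,

$$|\mathbf b-\mathbf L\tilde x|^2\le2\Delta^{-R_1}\sum_{\text{exits}}x_\xi(v)^2\le7\Delta^{-R_1}\le7\epsilon^4 .$$

The operator norm of $\mathbf L^\dagger$ is at most $1/(1-\lambda)\le2$. Therefore

$$|r(s,t)-\tilde r(M,\xi)|=|\mathbf b^\top\mathbf L^\dagger(\mathbf b-\mathbf L\tilde x)|\le8\epsilon^2\le\epsilon .\qquad\blacksquare$$

### A.7 Proof of Lemma 4.4

Routes are the reduced words of the free product $\Gamma*\mathbb Z_2$, which acts on the nodes of $\Gamma$ through multiplication and $\sigma$. Represent each held node other than $s,t$ by a route that ends there. It has at most $T$ crossings.

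After each neighbor probe, compare the new node with the at most $S$ held nodes and with the $2d$ roots. These comparisons determine all degrees, all equality tests, and the effect of port $\Delta+2$. Two routes $w,w'$ end at the same node exactly when the reduced form of $ww'^{-1}$ closes in $\sigma$. This gives at most $Q$ questions, each with at most $2T$ crossings. On any sequence of answers, we stop the simulation before it exceeds $T$ probes.

Fix $M$ and $\xi$. The questions of the ideal run are then fixed. If one of these routes needs only crossings in $M_\xi$, its two answers agree. Otherwise its ideal answer is no, and it must at some point cross $\sigma$ from an uncovered node.

From that point on, expose $\sigma$ along the route. Inner entries of the route differ from $1$, so it never crosses straight back. By (8), each later crossing starts at an already covered node with probability $O((k+T)/|\Gamma|)$. If this never happens, the last crossing is fresh, and the route ends at $1$ with probability at most $2/|\Gamma|$.

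A union bound shows that some answer differs with probability $O(QT(k+T)/|\Gamma|)$. This is at most $0.01$ for large $C$. $\blacksquare$

### A.8 Proof of Lemma 4.5

Put $J=\lceil\log_2N\rceil+2$. Let $M'$ be a partial matching between $A_s$ and $A_t$, and let $g=(g_1,\dots,g_J)$ have no entry equal to $1$. Starting at a slot $v_0$, put $u_j=v_{j-1}g_j$, and let $v_j$ be the partner of $u_j$ in $M'$. Stop when $u_j$ has no partner or $j=J$. Call $v_0$ *persistent* if $u_J$ is defined or some $u_j$ equals $v_0$.

Each step can be reversed. So the value of any one $u_j$, together with $j$, determines $v_0$.

**Claim 1.** There is $F=O(\Lambda^4)$ with the following property. If $M'$ is a uniform matching with $k-1$ pairs, then with probability at least $1-1/N$, every $g$ has at most $F$ persistent slots.

*Proof.* Fix $g$. For a persistent $v_0$, stop at the first index $j+1$ such that either $j+1=J$ or $u_{j+1}\in\{v_0,u_1,v_1,\dots,u_j,v_j\}$. Since $u_1\ne v_0$, we have $j\ge1$. The $j$ pairs crossed so far are distinct. Call $(v_0,\dots,v_j)$ the *witness* of $v_0$.

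We count the sequences that could be witnesses. There are $2N$ choices for $v_0$ and at most $N$ for each later entry. If $j<J-1$, then $v_jg_{j+1}$ is one of the listed nodes other than $v_j$, which leaves at most $2j$ choices for $v_j$.

Any $j$ distinct pairs all lie in $M'$ with probability at most $(k/(N-k)^2)^j\le(2N)^{-j}$. Give a possible witness with $j$ pairs the weight $(2N)^{-j}$. The total weight is at most

$$\sum_{j\ge1}2N\cdot N^{j-1}\cdot2j\cdot(2N)^{-j}+2N\cdot2^{-(J-1)}\le8+1=9 .$$

Hence $M'$ contains $\nu$ witnesses with no pair in common with probability at most $9^\nu/\nu!$. There are at most $|\Gamma|^J=e^{O(\Lambda^2)}$ choices of $g$. For some $\nu=O(\Lambda^2)$, with probability at least $1-1/N$, no $g$ has $\nu$ such witnesses.

A pair of $M'$ lies in at most $2J$ witnesses, because its position and direction determine $v_0$. So a witness shares a pair with fewer than $2J^2$ others. A greedy choice shows that there are at most $F=2J^2\nu$ persistent slots. $\square$

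**Claim 2.** Let $M'$ satisfy the conclusion of Claim 1, and let $w$ be a route. At most $F+J$ slot pairs $e$ disjoint from $M'$ are such that $w$ closes in $M'\cup\{e\}$ and crosses $e$.

*Proof.* Follow $w$ in $M'$ until it first has to cross from an uncovered node $v$. Follow it backward from $1$ in the same way, and obtain a node $v'$. Both nodes depend only on $w$ and $M'$. The first crossing of $e$ leaves $v$, and the last crossing of $e$ arrives at $v'$. If $v\ne v'$, then $e=\{v,v'\}$ is determined.

If $v=v'$, then $e=\{v,v_0\}$ is crossed at least twice. Let $g$ list the inner entries of $w$ after the first of these crossings, truncated or padded with non-identity elements to length $J$. It does not depend on $v_0$.

The second crossing of $e$ starts after some number $j\ge1$ of multiplications. If $j>J$, or if $j\le J$ and $u_j=v_0$, then $v_0$ is persistent. Otherwise $j\le J$ and $u_j=v$, so $j$ determines $v_0$. This leaves at most $F+J$ choices. $\square$

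Now fix $i$, and consider the ideal run with $\xi_i$ set to $0$. Its questions depend only on $M'=M\setminus\{e_i\}$ and the other bits. The actual ideal run asks the same questions, up to and including the first one that reads $\xi_i$.

Given $M'$ and the other bits, $e_i$ is uniform among $(N-k+1)^2$ pairs. By the two claims,

$$\mathbb P[\xi_i\text{ is read}]\le\frac{Q(F+J)}{(N-k)^2}+\frac1N .$$

Summing over the $k\le N/8$ indices proves the lemma. $\blacksquare$

### A.9 Proof of Theorem 4.1

For small $\epsilon$, all the instances have $\lambda\le\lambda_0$ by Lemma 4.3. Put

$$\gamma=\frac{5\epsilon}{k\mu^2}+\frac{40}{\sqrt k}.$$

By Lemma 4.3 and $N^{3/2}\ge1/\epsilon$, we have $\gamma=O(\epsilon N\Delta^2)$. By (7) and $d\le1/(\epsilon\Lambda^4)$, this is $O(1/\Lambda)$, so $\gamma\le1/4$.

Let the bits have mean $1/2$ under hypothesis $0$ and mean $1/2+\gamma$ under hypothesis $1$. Choose the hypothesis by a fair coin. Fix the random bits of the algorithm so that it succeeds with probability at least $2/3$ on the resulting graph.

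For each $M$, Lemma 4.3(a) and a monotone coupling show that the mean of $\tilde r$ under hypothesis $0$ exceeds its mean under hypothesis $1$ by at least

$$\gamma k\mu^2=5\epsilon+40\mu^2\sqrt k .$$

By the Efron–Stein inequality, $\tilde r$ has conditional variance at most $9k\mu^4/4$ under either hypothesis. So it is within $20\mu^2\sqrt k$ of its mean with probability at least $0.99$.

By Lemmas 4.3(b) and 4.4, with probability at least $2/3-0.03$, the output of the ideal run is within $2\epsilon+20\mu^2\sqrt k$ of the correct mean. Comparing it with the midpoint of the two means then identifies the hypothesis. This test depends only on $M$ and the bits read. Hence the two laws of these data have total variation distance at least $1/4$. By Pinsker's inequality, their relative entropy is at least $1/8$.

The law of $M$ is the same under both hypotheses. Given $M$ and the earlier answers, each newly read bit has its original distribution. It contributes relative entropy $-\frac12\ln(1-4\gamma^2)\le4\gamma^2$. By the chain rule, the expected number of bits read under hypothesis $0$ is at least $1/(32\gamma^2)$.

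Since $\gamma\le1/4$, Lemma 4.5 gives

$$Q=\Omega\!\left(\frac N{\gamma^2\Lambda^4}\right)=\Omega\!\left(\frac1{\epsilon^2N\Lambda^8}\right)=\Omega\!\left(\frac1{\epsilon^2\max\{d,\epsilon^{-2/3}\}\Lambda^9}\right).$$

As $Q\le2T(S+d)$, the theorem follows. $\blacksquare$

### A.10 Proof of Corollary 4.2

For the upper bound, use AMC if $d>\epsilon^{-2/3}$. Otherwise use SEER with its memory parameter set to $\min\{\lfloor c'S\rfloor,\lfloor\epsilon^{-2/3}\rfloor\}$, for a small constant $c'>0$.

For the lower bound, put $D=\min\{\epsilon^{-4/3},\epsilon^{-2}/d\}$. Theorem 4.1 gives $T+1=\tilde\Omega(D/(S+d))$. An algorithm with $T$ probes never needs more than $T+1$ registers. Applying the theorem with that number gives

$$T+1=\tilde\Omega\big(\min\{\sqrt D,\ D/d\}\big).$$

If $d\le\epsilon^{-2/3}$, this minimum is $\epsilon^{-2/3}$, and the two bounds together give (1). If $d>\epsilon^{-2/3}$, the minimum is $(\epsilon d)^{-2}$, which equals (1). $\blacksquare$
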